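\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{{}^t\!}
\newcommand{\one}{\mathbf 1}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}

\numberwithin{equation}{section}

\begin{document}

\title{A Riccati equation for second order capturability\\ in symmetric pursuit-evasion games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the pursuit-evasion game $\dot x=\sigma(x)a+\tau(x)b$, with smooth vector fields and controls in Euclidean unit balls. The target is the closure of a smooth domain, or a smooth submanifold without boundary of any dimension. We prove that the capture time is locally bounded by a multiple of the square root of the distance from the target if and only if two conditions hold. The pursuer must dominate the evader by a fixed factor in the directions normal to the target, and for every constant matrix $K$ of norm at most one the control system obtained by setting $b=Ka$ must satisfy the same type of bound. This characterises the $1/2$-H\"older continuity of the value. For domains the second condition is decided by an algebraic Riccati equation, and for a point it is a rank condition on Lie brackets. The shape of the control sets is essential: if the ball of the pursuer is replaced by symmetric convex semialgebraic sets, arbitrarily close to it, then the validity of the bound is undecidable.
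\end{abstract}

\subjclass{Primary 49N75; Secondary 49N70, 93B05, 35F21, 03D35.}

\section{Introduction}

This paper is concerned with the pursuit-evasion game
\begin{equation}\label{eqsys}
\left\{\begin{array}{l}\dot x_t=\sigma(x_t)a_t+\tau(x_t)b_t,\\
x_0\in\R^n,
\end{array}\right.
\end{equation}
where $\sigma:\R^n\to\R^{n\times m}$ and $\tau:\R^n\to\R^{n\times l}$ are smooth and globally Lipschitz continuous. The control $a_\cdot$ of the pursuer and the control $b_\cdot$ of the evader are measurable, with values in the closed Euclidean unit balls of $\R^m$ and $\R^l$. We call such a game symmetric. The pursuer wants to drive the state to a closed target $\T$. Near a given point $\bar x$ of $\Sigma=\partial\T$, we assume that either $\T=\{u\leq0\}$ with $u$ smooth and $\nabla u\neq0$ (a \emph{fat} target), or $\T=\Sigma$ is a smooth submanifold without boundary, of any dimension from $0$ to $n-1$. The capture time is the lower value in the sense of Elliott and Kalton \cite{ek},
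$$T(x)=\inf_\alpha\sup_{b_\cdot}\,t_x(\alpha[b],b).$$
Here $\alpha$ ranges over the nonanticipating strategies of the pursuer, and $t_x$ is the first time at which the trajectory starting from $x$ meets $\T$. The target is small time locally capturable at $\bar x$ if $T$ is continuous at $\bar x$. The behaviour of $T$ at the target governs its regularity everywhere else, and it is the basic issue in the Dirichlet problem for the Isaacs equation
$$|\tr\sigma(x)\nabla T|-|\tr\tau(x)\nabla T|=1,$$
whose Hamiltonian is in general neither convex nor coercive. See Bardi and Soravia \cite{bs} and Chapter VIII of \cite{bcd}.

The first order condition for capturability is classical. If $|\tr\tau(\bar x)\nu|<|\tr\sigma(\bar x)\nu|$ for all nonzero normal vectors $\nu$ at $\bar x$, then $T\leq Cd$ near $\bar x$, where $d$ is the distance from $\T$. When this condition fails, the next estimate to look for is
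\begin{equation}\label{eqsecond}
T(x)\leq C\,d(x)^{1/2}\quad\mbox{for all $x$ in a neighborhood of }\bar x.
\end{equation}
If there is no evader and the target is fat, the answer was found by Soravia \cite{so19}. At a point where all the vector fields are tangent to $\Sigma$, (\ref{eqsecond}) fails exactly when the matrix $D(\tr\sigma\nabla u)\sigma(\bar x)$ is symmetric and positive semidefinite. In the later paper \cite{so22} he proposed to extend this approach to pursuit-evasion games, and observed that he knew of no higher order condition for them, not even a sufficient one.

The difficulty is that a second order displacement results from a manoeuvre, and the evader can interfere with each part of it. If $\tau=\sigma M$ in a whole neighborhood of $\bar x$, with $\|M(x)\|\leq\theta<1$, then the pursuer can cancel the evader and is left with a control problem. In general, however, the evader has directions of motion that the pursuer does not have, and may be much faster along the target.

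We give a necessary and sufficient condition for (\ref{eqsecond}), in two parts. The first is a domination condition, imposed only on $\Sigma$ and only in the normal directions: there is $\theta\in(0,1)$ such that
\begin{equation}\label{eqdom}
|\tr\tau(x)\nu|\leq\theta\,|\tr\sigma(x)\nu|\quad\mbox{for all $x\in\Sigma$ near $\bar x$ and all }\nu\perp T_x\Sigma.\tag{D}
\end{equation}
Both sides may vanish. For the second part, call \emph{contraction} a matrix $K\in\R^{l\times m}$ with $\|K\|\leq1$. The response $b=Ka$ turns (\ref{eqsys}) into the control system
\begin{equation}\label{eqsysk}
\dot x_t=\sigma_K(x_t)a_t,\qquad\sigma_K=\sigma+\tau K,
\end{equation}
whose minimum time function we denote by $T_K$. Our main result, Theorem \ref{thmmain}, states that
\begin{quote}
\emph{$T$ satisfies (\ref{eqsecond}) if and only if (\ref{eqdom}) holds and $T_K$ satisfies (\ref{eqsecond}) for every constant contraction $K$.}
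\end{quote}
Thus, under (\ref{eqdom}), a pursuer who can beat each constant linear response when it is announced in advance has a single strategy that beats every evader. As a consequence we characterise the local $1/2$-H\"older continuity of $T$.

The condition can be made explicit. Let the target be fat, and suppose that (\ref{eqdom}) holds and $\tr\sigma\nabla u(\bar x)=0$. Put $F=(\sigma,\tau)$ and $S=D(\tr F\nabla u)F(\bar x)$. Then (\ref{eqsecond}) holds if and only if, for some $\rho\in(1,1/\theta)$, the algebraic Riccati equation
\begin{equation}\label{eqare}
\tr(S-X)\,J_\rho\,(S-X)=0,\qquad J_\rho=\left(\begin{array}{cc}I_m&0\\0&-\rho^2I_l\end{array}\right),
\end{equation}
has no symmetric positive semidefinite solution $X$. If the target is a point, then (\ref{eqsecond}) holds if and only if (\ref{eqdom}) holds and, for every contraction $K$, the columns of $\sigma_K$ and their first Lie brackets span $\R^n$ at that point.

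Without an evader, the shape of a symmetric convex control set with nonempty interior plays no role in (\ref{eqsecond}). For games the situation is very different. Theorem \ref{thmund} exhibits fixed affine vector fields and a half-space target with the following property. When the control set of the pursuer ranges over symmetric convex semialgebraic sets arbitrarily close to the ball, no algorithm decides (\ref{eqsecond}). Hence no effective necessary and sufficient second order condition exists for general games. The exponent is essential too, since the main result is false with $1/3$ in place of $1/2$ (Example \ref{ex3}). For games with a drift we obtain only a sufficient condition (Remark \ref{remdrift}).

For control systems, first order conditions are due to Petrov \cite{pe} and to Bardi and Falcone \cite{bf}. Higher order conditions for targets other than a point were obtained by Soravia \cite{so92,so19,so22}, Krastanov and Quincampoix \cite{kq}, Marigonda and Rigo \cite{mr}, and Bardi, Feleqi and Soravia \cite{bfs}. The closest work is \cite{so19}, from which we take the matrix $S$. Its criterion for symmetric systems is the case $\tau=0$ of our Corollary \ref{corexplicit}(i). For games, the first order condition goes back to the usable part of Isaacs \cite{is}, and its consequences for the value are studied in \cite{bs,so93}. Cancelling the evader is the idea of Pontryagin's direct method \cite{po}. The monotonicity of the Riccati differential equation, which we use in Section 3, is a standard tool in linear quadratic games and $H^\infty$ control \cite{bb}. Riccati equations are related to norm bounded linear perturbations in robust stabilization, see \cite{kpz}. The use of trigonometric functions to encode Diophantine equations in Section 5 follows Richardson \cite{ri}.

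Throughout, smooth means $C^\infty$, $\tr M$ is the transpose of a matrix $M$, $\|M\|$ is its operator norm, and $B_r(x)$ is a closed ball. The Lie bracket is $[f,g]=Dg\,f-Df\,g$. We put $N=m+l$, write $w=(a,b)$ for the pair of controls, and split any $\xi\in\R^N$ as $(\xi_a,\xi_b)\in\R^m\times\R^l$. The constant $C$ may change from line to line.

Section 2 contains preliminaries on strategies and a second order expansion. In Section 3 we solve the homogeneous game that this expansion produces. Section 4 proves the main result and its pointwise forms. Section 5 deals with other control sets, and Section 6 with examples.

\section{Preliminaries}

A strategy is a map $\alpha$ from the controls of the evader to those of the pursuer such that $\alpha[b]=\alpha[\tilde b]$ a.e. in $[0,t]$ whenever $b=\tilde b$ a.e. in $[0,t]$. We say that the pursuer \emph{forces} a closed set from $x$ within time $t$ if some strategy makes the trajectory from $x$ meet that set during $[0,t]$, for every $b_\cdot$. A feedback which is continuous in time and Lipschitz in the state defines a strategy. Strategies can be concatenated at first hitting times of closed sets. This can be done countably many times, using the null control after the limit of the hitting times.

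We first check that the evader can imitate a linear response, although it is the pursuer who has the advantage of information.

\begin{lem}\label{lemresponse}
Let $\T$ be any closed set, and let $K(x)$ be a contraction depending continuously on $x$. Then the minimum time function of (\ref{eqsysk}) satisfies $T_K\leq T$.
\end{lem}
\begin{proof}
Let $\alpha$ force $\T$ from $x$ within time $t_1$, and let $h>0$. Define $b^h=0$ in $[0,h]$ and $b^h_t=K(x^h_{t-h})a^h_{t-h}$ for $t>h$, where $a^h=\alpha[b^h]$ and $x^h$ is the corresponding trajectory. Since $\alpha$ is nonanticipating, this defines $b^h$ recursively on intervals of length $h$. Along a sequence $h\to0$ we have $x^h\to x_\cdot$ uniformly and $a^h\to a$ weakly in $L^2(0,t_1)$. Then $b^h\to K(x_\cdot)a$ weakly. Hence $x_\cdot$ solves (\ref{eqsysk}), and it meets the closed set $\T$ during $[0,t_1]$.
\end{proof}

Domination will be expressed through the closed cone
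$$\D_\theta=\{\xi\in\R^N:|\xi_b|\leq\theta|\xi_a|\}.$$

\begin{lem}\label{lemsteer}
Let $\V\subset\D_\theta$ be a linear subspace, $\theta<1$, and let $y^0,y^*\in\R^N$. In the game $\dot y=(a,b)$, the pursuer forces $y^*+\V^\perp$ from $y^0$ within time $2|y^*-y^0|/(1-\theta)$.
\end{lem}
\begin{proof}
On $\V$ the component $\xi_b$ is a linear function of $\xi_a$. So there is a matrix $M$ with $\|M\|\leq\theta$ and $\xi_b=\tr M\xi_a$ on $\V$, that is, $\xi\cdot w=\xi_a\cdot(a+Mb)$. Put $\eta=(y^*-y^0)_a+M(y^*-y^0)_b$. If $\eta=0$ there is nothing to do. Otherwise play $a=-Mb+(1-\theta)\eta/|\eta|$ for a time $|\eta|/(1-\theta)$. At the end, $\xi\cdot(y-y^0)=\xi_a\cdot\eta=\xi\cdot(y^*-y^0)$ for all $\xi\in\V$.
\end{proof}

\subsection{Second order expansion}

Let $c$ be the codimension of $\Sigma$. Choose a smooth orthonormal normal frame $\nu_1,\dots,\nu_c$ near $\bar x$, taking the exterior normal if $\T$ is fat. Define a smooth map $U$, from a neighborhood of $\bar x$ to $\R^c$, by
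$$U\Big(p+\sum_jv_j\nu_j(p)\Big)=v,\qquad p\in\Sigma.$$
Then $|U|$ is the distance from $\Sigma$, so $d\leq|U|$, with equality outside $\T$. For $e\in\R^c$ we put $u_e=e\cdot U$. We call \emph{direction} any unit vector $e\in\R^c$, except that for a fat target the only direction is $e=1$. If $e$ is a direction, $p\in\Sigma$ and $\delta>0$ is small, then at the point $p+\delta\nabla u_e(p)$ we have $U=\delta e$ and $d=\delta$.

With $F=(\sigma,\tau)$, define
$$P(x)=DU(x)F(x)\in\R^{c\times N},\qquad S_e=D(\tr F\nabla u_e)F(\bar x)\in\R^{N\times N}.$$
Condition (\ref{eqdom}) says that the range of $\tr P(p)$ lies in $\D_\theta$ for all $p\in\Sigma$ near $\bar x$. As in \cite{so19}, $S_ew\cdot\tilde w=\nabla(\nabla u_e\cdot F\tilde w)\cdot Fw\,(\bar x)$, and therefore
\begin{equation}\label{eqskew}
S_ew\cdot\tilde w-S_e\tilde w\cdot w=[Fw,F\tilde w]\cdot\nabla u_e(\bar x).
\end{equation}

\begin{prop}\label{propexp}
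Fix $s_0>0$. Let $p\in\Sigma$ and $|x_0-p|=\delta\leq r$, with $r$ and $|p-\bar x|$ small. Given controls $w_\cdot$, define $y_s\in\R^N$ and $Z_s\in\R^c$ by
$$y_s=\frac1r\int_0^{rs}w_t\,dt,\qquad e\cdot Z_s=\int_0^sS_ey\cdot\dot y\quad\mbox{for all }e\in\R^c.$$
Then, uniformly in the controls and in $s\in[0,s_0]$, the trajectory of (\ref{eqsys}) satisfies
\begin{equation}\label{eqexp}
U(x_{rs})=U(x_0)+r^2\Big(\frac{P(p)}r\,y_s+Z_s+O\big(r+\delta/r+|p-\bar x|\big)\Big).
\end{equation}
\end{prop}
\begin{proof}
We have $x_{rs}-p=rF(p)y_s+O(\delta+r^2)$. By Taylor's formula, for $|e|=1$,
$$\tr P(x_{rs})e=\tr P(p)e+rS_ey_s+O(\delta+r^2+r|p-\bar x|).$$
It remains to integrate $\frac d{ds}u_e(x_{rs})=r\,\tr P(x_{rs})e\cdot\dot y_s$.
\end{proof}

\section{The tangent game}

Given a matrix $S\in\R^{N\times N}$ and a subspace $E\subset\R^N$, the expansion (\ref{eqexp}) leads us to the game
\begin{equation}\label{eqtangent}
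\dot y_s=w_s,\qquad\dot z_s=Sy_s\cdot w_s,\qquad(y_0,z_0)=(0,0).
\end{equation}
We say that the pursuer \emph{wins} $(S,E)$ if he forces $\{y\in E,\ z\leq-1\}$ within some finite time. For $K\in\R^{l\times m}$, let $G_K=\{(a,Ka):a\in\R^m\}$. We say that $K$ \emph{blocks} $(S,E)$ if the bilinear form $Sw\cdot\tilde w$ is symmetric on $G_K$, and $Sw\cdot w\geq0$ for all $w\in G_K\cap E$.

If $K$ blocks $(S,E)$ and $b=Ka$, then $z=\frac12Sy\cdot y$ along the trajectory, so $z\geq0$ whenever $y\in E$. By Lemma \ref{lemresponse}, the pursuer does not win if some contraction blocks. We now prove the converse under a domination assumption, starting with $E=\R^N$. This is the central step of the paper.

\begin{thm}\label{thmriccati}
Suppose that the range of $S$ lies in $\D_\theta$, $\theta\in(0,1)$. The following are equivalent.

\noindent(i) The pursuer wins $(S,\R^N)$.

\noindent(ii) No contraction blocks $(S,\R^N)$.

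\noindent(iii) For some $\rho\in(1,1/\theta)$, equation (\ref{eqare}) has no symmetric positive semidefinite solution.
\end{thm}
\begin{proof}
We have just seen that (i) implies (ii).

Assume (ii). The matrices blocking $(S,\R^N)$ form a closed set, so there is $\rho\in(1,1/\theta)$ such that none of them has norm at most $\rho$. Suppose that $X\geq0$ solves (\ref{eqare}). Then $|\xi_a|=\rho|\xi_b|$ on the range of $S-X$. Hence $\xi_a=-\tr K\xi_b$ on that range, for some $K$ with $\|K\|\leq\rho$. This means that $Sy\cdot w=Xy\cdot w$ for all $y\in\R^N$ and $w\in G_K$, so $K$ blocks. This contradiction proves (iii).

Assume (iii). We construct a winning strategy in three steps.

\medskip
\noindent1. Let $X(t)$ be the maximal solution, for $t\geq0$, of
$$X'=\tr(S-X)J_\rho(S-X),\qquad X(0)=0.$$
It is symmetric, and $X'(0)\geq0$ because $\rho\theta<1$. Differentiating, we get
$$X''=-X'J_\rho(S-X)-\tr(S-X)J_\rho X'.$$
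Therefore $X'=\tr\Phi X'(0)\Phi$, where $\Phi'=-\Phi J_\rho(S-X)$ and $\Phi(0)=I$. Thus $X'\geq0$ at all times. In other words, $X$ is nondecreasing and
\begin{equation}\label{eqrange}
(S-X(t))y\in\D_{1/\rho}\quad\mbox{for all $t$ and $y$.}
\end{equation}
If $X$ were bounded, it would exist for all $t\geq0$ and converge to a positive semidefinite solution of (\ref{eqare}). So the largest eigenvalue of $X(t)$ is unbounded.

\medskip
\noindent2. Let $\mu$ be the largest eigenvalue of $X(\bar t)$, and let $v$ be a corresponding unit eigenvector. By (\ref{eqrange}), $v-Sv/\mu\in\D_{1/\rho}$. On this cone $|\xi_a|-|\xi_b|\geq(1-1/\rho)|\xi|/\sqrt2$. Hence, with $\gamma=(1-1/\rho)/2$, we can fix $\bar t$ so that
$$|v_a|-|v_b|\geq\gamma,\qquad\mu\gamma^2/2\geq\|S\|+2.$$
For $s\in[0,1]$ the pursuer uses the constant control $v_a/|v_a|$. Whatever the evader does, $v\cdot y_1\geq\gamma$. Moreover $|z_1|\leq\|S\|$, because $|w_s|\leq\sqrt2$ and $|y_s|\leq\sqrt2\,s$. Since $X(\bar t)\geq0$, it follows that
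\begin{equation}\label{eqphase}
z_1-\tfrac12X(\bar t)y_1\cdot y_1\leq\|S\|-\mu\gamma^2/2\leq-2.
\end{equation}

\medskip
\noindent3. The pursuer now runs the Riccati equation backwards, in logarithmic time. Let $L=\max_{[0,\bar t]}\|S-X\|$ and $s_0=e^{L\bar t}$. For $s\in[1,s_0]$ put
$$t(s)=\bar t-\frac{\log s}L,\qquad\xi=\big(S-X(t(s))\big)y_s,\qquad W(s)=z_s-\tfrac12X(t(s))y_s\cdot y_s,$$
and use the Lipschitz feedback $a=-\xi_a/\max\{|\xi_a|,1/s_0\}$. Then
$$\dot W=\xi\cdot w+\frac{|\xi_a|^2-\rho^2|\xi_b|^2}{2Ls}
\leq\frac1{s_0}-\big(|\xi_a|-|\xi_b|\big)\Big(1-\frac{|\xi_a|+|\xi_b|}{2Ls}\Big).$$
Here $|\xi_a|\geq|\xi_b|$ by (\ref{eqrange}), and $|\xi_a|+|\xi_b|\leq\sqrt2L|y_s|\leq2Ls$. So $\dot W\leq1/s_0$. Since $X(t(s_0))=0$, (\ref{eqphase}) gives $z_{s_0}=W(s_0)\leq-1$.
\end{proof}

Targets of higher codimension produce a constraint on the final value of $y$. We remove it by a penalisation that preserves domination.

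\begin{thm}\label{thmtangent}
Suppose that $SE+E^\perp\subset\D_\theta$, $\theta\in(0,1)$. Then the pursuer wins $(S,E)$ if and only if no contraction blocks $(S,E)$.
\end{thm}
\begin{proof}
Assume that no contraction blocks. Let $\V=SE+E^\perp$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. For $\lambda\geq0$ put
$$Q^\lambda=\lambda\Pi-\Pi S-\tr S\Pi,\qquad S^\lambda=S+Q^\lambda,\qquad z^\lambda=z+\tfrac12Q^\lambda y\cdot y.$$
The form $Q^\lambda$ is symmetric and vanishes on $E\times E$. Hence $\dot z^\lambda=S^\lambda y\cdot w$, and no contraction blocks $(S^\lambda,\R^N)$. We can write
$$S^\lambda y=\xi(y)+\lambda\Pi y+R\Pi y,\qquad\xi(y)=(I-\Pi)S(I-\Pi)y,\qquad R=(I-\Pi)S-\tr S.$$
Note that $\xi(y)\in\V\cap E$. So $\xi(y)+\lambda\Pi y$ belongs to $\V\subset\D_\theta$ and has norm at least $\lambda|\Pi y|$, and $R\Pi y$ is a perturbation of it of relative size at most $\|R\|/\lambda$. For large $\lambda$, the range of $S^\lambda$ therefore lies in $\D_{(1+\theta)/2}$. By Theorem \ref{thmriccati} the pursuer reaches, in bounded time, a point $y^1$ at which
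\begin{equation}\label{eqpenal}
z^\lambda=z^0+\tfrac\lambda2|\Pi y^1|^2\leq-1.
\end{equation}

He then applies Lemma \ref{lemsteer} with $y^*=y^1-\Pi y^1$. Within time $C|\Pi y^1|$ he arrives at a point $y^2\in y^*+\V^\perp\subset E$. Since $\xi(y^1)\in\V\cap E$,
$$\xi(y^1)\cdot(y^2-y^1)=\xi(y^1)\cdot(y^2-y^*)-\xi(y^1)\cdot\Pi y^1=0.$$
The increment of $z^0$ during this phase is thus
$$S^0y^1\cdot(y^2-y^1)+O(|\Pi y^1|^2)\leq C|\Pi y^1|^2,$$
where $C$ depends only on $\|S\|$ and $\theta$. If we also take $\lambda\geq2C$, then (\ref{eqpenal}) gives $z=z^0\leq-1$ at $y^2$.
\end{proof}

\section{Necessary and sufficient conditions for second order capturability}

The rank of $P$ may vary along $\Sigma$, so several tangent games can be attached to $\bar x$. Consider sequences $p_i\in\Sigma$, $p_i\to\bar x$, and $r_i\to0+$, such that the graphs of the linear maps
$$P_i=P(p_i)/r_i:\R^N\to\R^c$$
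converge to an $N$-dimensional subspace $\Gamma\subset\R^N\times\R^c$. By compactness of the Grassmannian, this always holds along a subsequence. Thus $(y,v)\in\Gamma$ if and only if there are $y_i\to y$ with $P_iy_i\to v$. Let $E$ be the projection of $\Gamma$ on $\R^N$. If $e$ is a direction such that
$$e\cdot v=0\quad\mbox{for all }(y,v)\in\Gamma,$$
then we call $(e,E)$ a \emph{critical pair} at $\bar x$.

\begin{thm}\label{thmmain}
Let the game (\ref{eqsys}) and the target be as in the Introduction. The following are equivalent.

\noindent(i) The capture time $T$ satisfies (\ref{eqsecond}).

\noindent(ii) Condition (\ref{eqdom}) holds, and $T_K$ satisfies (\ref{eqsecond}) for every constant contraction $K$. The constant and the neighborhood may depend on $K$.

\noindent(iii) Condition (\ref{eqdom}) holds, and no contraction blocks $(S_e,E)$ for any critical pair $(e,E)$ at $\bar x$.
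\end{thm}

We need two lemmas.

\begin{lem}\label{lemdom}
If $T$ satisfies (\ref{eqsecond}), then (\ref{eqdom}) holds.
\end{lem}
\begin{proof}
For a direction $e$, write $u=u_e$, $\phi=\tr\sigma\nabla u$ and $\psi=\tr\tau\nabla u$. Suppose that $|\psi(p)|>|\phi(p)|$ at some $p\in\Sigma$ near $\bar x$. Then the constant control $b=\psi(p)/|\psi(p)|$ makes $u$ increase as long as the state is near $p$. So $T(p+\delta\nabla u(p))$ does not tend to zero with $\delta$, contrary to (\ref{eqsecond}). Hence $|\psi|\leq|\phi|$ on $\Sigma$ near $\bar x$, for all directions.

If (\ref{eqdom}) fails, there are sequences $p\to\bar x$ in $\Sigma$, $\varepsilon\to0+$ and $e$ (we omit the index) such that
$$(1-\varepsilon^2)\varrho<|\psi(p)|\leq\varrho,\qquad\varrho=|\phi(p)|.$$
In particular $\varrho>0$. Put
$$r=\varepsilon\varrho,\qquad a^*=-\frac{\phi(p)}\varrho,\qquad b^*=\frac{\psi(p)}{|\psi(p)|},\qquad\ell(x)=\phi(x)\cdot a^*+\psi(x)\cdot b^*.$$
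Then $r\to0$, the functions $\ell$ are bounded in $C^2$, and $|\ell(p)|\leq\varepsilon r$. For $x\in\Sigma$,
$$\ell(x)\leq\phi(x)\cdot a^*+|\phi(x)|\leq\frac{|\phi(x)-\phi(p)|^2}{2\varrho}\leq C\,\frac{|x-p|^2}\varrho.$$
We use this at points of $\Sigma$ of the form $p\pm rv+O(r^2)$, with $v$ a unit tangent vector. It shows that the tangential part of $\nabla\ell(p)$ tends to zero.

Let the game start from $p+r^2\nabla u(p)$, with $b\equiv b^*$. By (\ref{eqsecond}), some control $a_\cdot$ brings the state to $\Sigma$ at a time $t_1\leq Cr$. Since $\phi(p)\cdot(a-a^*)\geq\frac\varrho2|a-a^*|^2$ for $|a|\leq1$, we have in $[0,t_1]$
$$\frac d{dt}u(x_t)\geq\ell(x_t)+\frac\varrho2|a_t-a^*|^2-Cr|a_t-a^*|\geq\ell(x_t)+\frac\varrho4|a_t-a^*|^2-C\varepsilon r.$$
Integrating,
\begin{equation}\label{eqnec}
\int_0^{t_1}\ell(x_t)\,dt+\frac\varrho4\int_0^{t_1}|a_t-a^*|^2dt\leq-r^2+o(r^2).
\end{equation}
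As $|\ell(x_t)|\leq Cr$, we obtain $\int_0^{t_1}|a_t-a^*|^2dt\leq C\varepsilon r$, and so $\int_0^{t_1}|a_t-a^*|\,dt=o(r)$. Therefore the trajectory is almost a segment:
$$x_t=p+\frac t{t_1}(x_{t_1}-p)+o(r).$$
Since $x_{t_1}\in\Sigma$, the vector $x_{t_1}-p$ is tangent to $\Sigma$ at $p$ up to $O(r^2)$. Hence $\ell(x_t)=o(r)$ uniformly in $[0,t_1]$, which contradicts (\ref{eqnec}).
\end{proof}

\begin{lem}\label{lemcritical}
Let $(e,E)$ be a critical pair at $\bar x$.

\noindent(i) We have $\tr P(\bar x)e=0$.

\noindent(ii) If (\ref{eqdom}) holds, then $S_eE+E^\perp\subset\D_\theta$.

\noindent(iii) If $K$ is a contraction and $T_K$ satisfies (\ref{eqsecond}), then $K$ does not block $(S_e,E)$.
\end{lem}
\begin{proof}
The space $\Gamma^\perp$ is the limit of the spaces $\{(-\tr P_i\mu,\mu):\mu\in\R^c\}$. For $q\in E^\perp$ we have $(-q,e)\in\Gamma^\perp$, so there are $\mu_i\to e$ with $\tr P_i\mu_i\to q$. Multiplying by $r_i$, we get (i).

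Let moreover $y\in E$, and take $y_i\to y$ with $P_iy_i$ bounded. Then $U(p_i+r_iF(p_i)y_i)=O(r_i^2)$. So there are points $\tilde p_i\in\Sigma$ with $\tilde p_i=p_i+r_iF(p_i)y_i+O(r_i^2)$. By (\ref{eqdom}), the vectors
$$\frac1{r_i}\,\tr P(\tilde p_i)\mu_i=\tr P_i\mu_i+S_ey+o(1)$$
belong to $\D_\theta$, and then so does their limit $q+S_ey$. This proves (ii).

For (iii), start system (\ref{eqsysk}) from $p_i+r_i^2\nabla u_e(p_i)$. Some trajectory reaches $\Sigma$ within time $Cr_i$. Let $y_i\in G_K$ and $Z_i$ be the final values of its rescaled variables. They are bounded, and (\ref{eqexp}) gives
$$0=e+P_iy_i+Z_i+o(1).$$
Along a subsequence, $(y_i,P_iy_i)\to(y,v)\in\Gamma$. Then $y\in G_K\cap E$ and $e\cdot v=0$, so $e\cdot Z_i\to-1$. If $S_e$ is symmetric on $G_K$, then $e\cdot Z_i=\frac12S_ey_i\cdot y_i$, whence $S_ey\cdot y=-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
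Lemmas \ref{lemresponse} and \ref{lemdom} show that (i) implies (ii), and Lemma \ref{lemcritical}(iii) shows that (ii) implies (iii).

Assume (iii). We claim that there is $\varepsilon\in(0,1)$ such that, from every $x\in B_\varepsilon(\bar x)\setminus\T$, the pursuer forces $\{d\leq(1-\varepsilon)d(x)\}$ within time $d(x)^{1/2}$.

The claim implies (i). Indeed, let the pursuer apply it repeatedly. The total time is at most
$$\sum_{j\geq0}(1-\varepsilon)^{j/2}d(x)^{1/2}=C\,d(x)^{1/2},$$
so the state remains in $B_\varepsilon(\bar x)$ if $x$ is close enough to $\bar x$. By continuity of the trajectory, the state is in $\T$ at the latest at the limit of the hitting times.

Suppose that the claim is false. Then there are points $x_i\in B_{1/i}(\bar x)$, with $\delta_i=d(x_i)>0$, from which the pursuer cannot force $\{d\leq(1-1/i)\delta_i\}$ within time $\delta_i^{1/2}$. Let $p_i$ be the projection of $x_i$ on $\Sigma$, write $U(x_i)=\delta_ie_i$, and put $r_i=\delta_i^{1/2}i^{-1/4}$. Since $\delta_i\leq1/i$,
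\begin{equation}\label{eqscales}
\delta_i/r_i\to0,\qquad r_i^2/\delta_i\to0.
\end{equation}
Along a subsequence, $e_i$ converges to a direction $e$ and the graph of $P_i=P(p_i)/r_i$ converges to some $\Gamma$. We use the rescaled variables $y,Z$ of Proposition \ref{propexp}, with $r=r_i$ and $p=p_i$. By (\ref{eqdom}), Lemma \ref{lemsteer} applies to the range of $\tr P_i$. Thus, from any $y^0$ and for any $y^*$,
\begin{equation}\label{eqsteer}
\mbox{the pursuer forces $\{P_iy=P_iy^*\}$ within rescaled time }C|y^*-y^0|.
\end{equation}
We show that there are constants $s_0,C,\gamma>0$ such that, for large $i$, the pursuer forces within rescaled time $s_0$ the inequalities
\begin{equation}\label{eqgoal}
|P_iy|\leq C,\qquad e\cdot(P_iy+Z)\leq-2\gamma.
\end{equation}

\noindent1. Suppose that $e\cdot v=-1$ for some $(y^*,v)\in\Gamma$. Take $y_i^*\to y^*$ with $P_iy_i^*\to v$. By (\ref{eqsteer}), the pursuer forces $P_iy=\lambda P_iy_i^*$ within time $C\lambda$, and then $|Z|\leq C\lambda^2$. A small fixed $\lambda>0$ gives (\ref{eqgoal}).

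\medskip
\noindent2. Otherwise $(e,E)$ is a critical pair. By Lemma \ref{lemcritical}(ii) and Theorem \ref{thmtangent}, the pursuer reaches, in a bounded time independent of $i$, a point $y^1\in E$ with $e\cdot Z\leq-1$. By approximating each vector of a basis of $E$, we find linear maps $L_i:E\to\R^N$ that converge to the inclusion and are such that $P_iL_i$ converges to a map with values in $e^\perp$. By (\ref{eqsteer}), the pursuer next forces $P_iy=P_iL_iy^1$ within time $C|L_iy^1-y^1|$. This time tends to zero uniformly, because $y^1$ is bounded. So $Z$ changes by $o(1)$, and (\ref{eqgoal}) holds with $\gamma=1/4$.

\medskip
When (\ref{eqgoal}) holds, (\ref{eqexp}) and (\ref{eqscales}) give $U=\delta_ie_i+r_i^2\zeta$, where $\zeta$ is bounded and $e_i\cdot\zeta\leq-2\gamma+o(1)$. Therefore, for large $i$,
$$d\leq|U|=\delta_i+r_i^2\,e_i\cdot\zeta+O(r_i^4/\delta_i)\leq\delta_i-\gamma r_i^2=(1-\gamma i^{-1/2})\delta_i.$$
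This is achieved within time $s_0r_i=s_0i^{-1/4}\delta_i^{1/2}$, contrary to the choice of $x_i$.
\end{proof}

\begin{cor}\label{corholder}
Suppose that the target has the form required in the Introduction near each point of $\partial\T$. Then the following are equivalent: the set $\{T<\infty\}$ is open and $T$ is locally $1/2$-H\"older continuous in it; condition (ii) of Theorem \ref{thmmain} holds at every point of $\partial\T$.
\end{cor}
\begin{proof}
The first property implies (\ref{eqsecond}) at every point of $\partial\T$. The converse is the usual propagation argument. Let $\alpha$ force $\T$ from $x$ within time $t$. From a nearby point $\tilde x$, the pursuer plays $\alpha$ until the trajectory from $x$, with the same controls, meets $\T$. At that moment the state lies in a fixed compact set and $d\leq C|\tilde x-x|$, by Gronwall's lemma. By (\ref{eqsecond}) and compactness, $T(\tilde x)\leq t+C|\tilde x-x|^{1/2}$. The constants are uniform for bounded $x$ and $t$, so we can exchange the roles of the two points.
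\end{proof}

\begin{rem}\label{remdrift}
Control sets that are ellipsoids centred at the origin reduce to balls by a linear change of controls. A drift $\sigma_0$ can be handed over to the evader, since for $0<\lambda<1$
$$\sigma_0+\tau b=\tilde\tau\tilde b,\qquad\tilde\tau=\big(\sigma_0/\sqrt\lambda,\ \tau/\sqrt{1-\lambda}\big),\qquad\tilde b=\big(\sqrt\lambda,\ \sqrt{1-\lambda}\,b\big),\qquad|\tilde b|\leq1.$$
Our conditions for $(\sigma,\tilde\tau)$ are therefore sufficient for (\ref{eqsecond}) in the game $\dot x=\sigma_0+\sigma a+\tau b$.
\end{rem}

\subsection{Pointwise conditions}

Call \emph{characteristic} a nonzero normal vector $\nu$ at $\bar x$, exterior if $\T$ is fat, such that $\tr\sigma(\bar x)\nu=0$. Given such a $\nu$, take any smooth function $u$ vanishing on $\Sigma$ with $\nabla u(\bar x)=\nu$, and put
$$S(\nu,K)=D(\tr\sigma_K\nabla u)\,\sigma_K(\bar x)\in\R^{m\times m}.$$
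This is the matrix of \cite{so19} for the control system (\ref{eqsysk}).

\begin{thm}\label{thmpoint}
Suppose that $\Sigma$ has codimension one, or that the dimension of $T_x\Sigma+\sigma(x)\R^m$ is constant for $x\in\Sigma$ near $\bar x$. Then $T$ satisfies (\ref{eqsecond}) if and only if (\ref{eqdom}) holds together with the following condition. For every characteristic $\nu$ and every contraction $K$, either $S(\nu,K)$ is not symmetric, or
$$S(\nu,K)a\cdot a<0\quad\mbox{for some $a\in\R^m$ with }\sigma_K(\bar x)a\in T_{\bar x}\Sigma.$$
\end{thm}
\begin{proof}
We may assume (\ref{eqdom}). The difference of two choices of $u$ vanishes on $\Sigma$ and has null gradient at $\bar x$, so its Hessian at $\bar x$ vanishes on $T_{\bar x}\Sigma\times T_{\bar x}\Sigma$. Hence the condition does not depend on the choice of $u$, and we may take $|\nu|=1$ and $u=u_e$. Put $E_0=\ker P(\bar x)$. The condition then says that no contraction blocks $(S_e,E_0)$ when $e$ is a direction with $\tr P(\bar x)e=0$. By Theorem \ref{thmmain}, it is enough to show that these pairs $(e,E_0)$ are exactly the critical pairs.

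They are critical, because for $p_i\equiv\bar x$ we get $\Gamma=E_0\times P(\bar x)\R^N$. Conversely, let $(e,E)$ be critical. Then $\tr P(\bar x)e=0$ by Lemma \ref{lemcritical}(i). Also $E\subset E_0$, since $P(p_i)y_i\to0$ whenever $P_iy_i$ is bounded. If $c=1$, then $\Gamma\subset\R^N\times\{0\}$, so $E=\R^N$. In the other case, (\ref{eqdom}) shows that $P(p)$ has the same rank as $DU\sigma(p)$, which is constant on $\Sigma$. Hence $\ker P(p_i)\to E_0$, and $E_0\subset E$.
\end{proof}

\begin{cor}\label{corexplicit}
Assume (\ref{eqdom}).

\noindent(i) Let $\T=\{u\leq0\}$ be fat, and let $\nu=\nabla u(\bar x)$ be characteristic. Then (\ref{eqsecond}) holds if and only if no contraction $K$ makes $S(\nu,K)$ symmetric and positive semidefinite. Equivalently, with $S=D(\tr F\nabla u)F(\bar x)$, equation (\ref{eqare}) has no symmetric positive semidefinite solution for some $\rho\in(1,1/\theta)$.

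\noindent(ii) Let $\Sigma$ have any dimension. Suppose that, for every contraction $K$, the columns of $\sigma_K$ and their first Lie brackets at $\bar x$ span $\R^n$ together with $T_{\bar x}\Sigma$. Then (\ref{eqsecond}) holds.

\noindent(iii) If $\T=\{\bar x\}$, then the rank condition in (ii) is also necessary.
\end{cor}
\begin{proof}
(i) Here $E_0=\R^N$ and $S=|\nu|S_1$. Apply Theorem \ref{thmpoint}, Lemma \ref{lemcritical}(ii) and Theorem \ref{thmriccati}.

(ii) Suppose that $K$ blocks $(S_e,E)$ for a critical pair. By Lemma \ref{lemcritical}(i) and (\ref{eqskew}), the unit normal $\nabla u_e(\bar x)$ is orthogonal to the columns of $\sigma_K$ and to their brackets. This is excluded, so Theorem \ref{thmmain} applies.

(iii) Let $\nu\neq0$ be orthogonal to the columns of $\sigma_K$ and to their brackets at $\bar x$. Then $|\tr\sigma\nu|=|\tr K\,\tr\tau\nu|\leq\theta|\tr\sigma\nu|$, so $\nu$ is characteristic. The matrix $S(\nu,K)$ is symmetric by (\ref{eqskew}), and it vanishes on the kernel of $\sigma_K(\bar x)$. By Theorem \ref{thmpoint}, (\ref{eqsecond}) fails.
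\end{proof}

\section{Other control sets}

In Section 3 the evader had no need of barriers other than quadratic ones. The reason is that $|\xi_a|-|\xi_b|$ has the sign of a quadratic form. We now see what happens when this property is lost. Consider the game in $\R^{3k+1}\times\R$
\begin{equation}\label{eqund}
\dot y=-(a''+b''),\qquad\dot z=y\cdot(a'+b'),\qquad\T=\{z\leq0\},
\end{equation}
where $b=(b',b'')$ lies in the unit ball of $\R^{3k+1}\times\R^{3k+1}$, and $a=(a',a'')$ lies in a compact convex set $A=-A$.

\begin{thm}\label{thmund}
There is an integer $k$ with the following property, for every $\eta>0$. No algorithm, given a compact convex semialgebraic set $A=-A$ defined over $\mathbb Q$ with $B_1(0)\subset A\subset B_{1+\eta}(0)$, decides whether the game (\ref{eqund}) satisfies (\ref{eqsecond}) at the origin. The same is true for the continuity of $T$ at the origin.
\end{thm}
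\begin{proof}
By the negative solution of Hilbert's tenth problem \cite{mat}, there is $k$ such that no algorithm decides whether a polynomial $f$, with integer coefficients and $k-1$ variables, has an integer zero. From $f$ we compute a set $A$ such that $T\leq Cd^{1/2}$ if $f$ has an integer zero, while $T(0,z)=+\infty$ for all $z>0$ if it has none.

\medskip
\noindent1. \emph{The set $A$.} Let $\tilde f(\vartheta)$, $\vartheta\in\R^k$, be the homogenisation of $f$ by the variable $\vartheta_k$. Put
$$g(\vartheta)=1-\tilde f(\vartheta)^2-(\vartheta_k-6)^2.$$
Then $g$ is positive at some point of $2\pi\Z^k$ if and only if $f$ has an integer zero. Compute an integer $M$ such that $M(1+|\vartheta|^2)^M$ bounds $|g|$ and $|\nabla g|$ in $B_{4k}(\vartheta)$, for all $\vartheta$. Put $\gamma(\vartheta)=g(\vartheta)/\big(M(1+|\vartheta|^2)^M\big)$.

Write $y=(y_0,s,\zeta)\in\R\times\R^k\times\mathbb C^k$, and let $\vartheta=s/y_0$, $\omega=\zeta/y_0$ when $y_0\neq0$. Let $y\mapsto L_jy$ be the linear vector field whose flow is $s_j\mapsto s_j+ty_0$, $\zeta_j\mapsto e^{it}\zeta_j$. The function $I(y)=\sum_j|\omega_j-e^{i\vartheta_j}|^2$ is invariant under these flows. The function
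$$V_0(y)=\tfrac12|y|^2+y_0^8\,|y|^{-6}I(y)$$
extends to a $C^1$ function on $\R^{3k+1}$, homogeneous of degree two. Fix an integer $\Lambda$, depending only on $k$, with $|\nabla V_0(y)|\leq\Lambda|y|$. With $\one=(1,\dots,1)$, let $\mathcal C$ be the set of pairs $\xi=(y,q)$ such that
\begin{gather}
|q|^2\leq\Lambda^2|y|^2,\qquad q\cdot y\geq|y|^2,\label{eqca}\\
|y|^2(q-y)\cdot L_jy+3(q\cdot y-|y|^2)\,y\cdot L_jy=0,\qquad j=1,\dots,k,\label{eqcb}\\
\frac{\gamma(\vartheta)^3}8-|\omega-\one|^2\leq\frac{|y|^6(q\cdot y-|y|^2)}{2y_0^8}\leq2|\vartheta|^2+2|\omega-\one|^2.\label{eqcc}
\end{gather}
In (\ref{eqcc}) we clear the denominators, multiplying by powers of $y_0^2$ and of $y_0^2+|s|^2$. Then $\mathcal C$ is given by finitely many inequalities $\Psi_j(\xi)\leq0$, where $\Psi_j$ is a homogeneous polynomial of even degree $n_j$ with rational coefficients. Put
$$h(\xi)=|\xi|+\varepsilon\sum_j|\xi|^{1-3n_j}\max\{\Psi_j(\xi),0\}^3.$$
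This function is even, positively homogeneous of degree one, and $C^2$ away from the origin. The Hessian of $|\xi|$ is positive definite on $\xi^\perp$. So we can compute a rational $\varepsilon>0$ for which $h$ is convex and $h(\xi)\leq(1+\eta)|\xi|$. Let $A$ be the compact convex set with support function $h$. It has the required form, and $h(\xi)\geq|\xi|$ with equality exactly on $\mathcal C$.

To interpret $\mathcal C$, let $V$ be positively homogeneous of degree two and differentiable at a point $y$ with $y_0\neq0$. Put $q=\nabla V(y)$ and
$$I_V=|y|^6\big(V-\tfrac12|y|^2\big)/y_0^8.$$
By Euler's identity, the middle term of (\ref{eqcc}) is $I_V(y)$, and (\ref{eqcb}) says that $\nabla I_V(y)\cdot L_jy=0$.

\medskip
\noindent2. \emph{Suppose that $f$ has no integer zero.} Then $g\leq0$ on $2\pi\Z^k$, and the choice of $M$ gives
$$\gamma(\vartheta)\leq\mbox{dist}(\vartheta,2\pi\Z^k)\leq2|e^{i\vartheta}-\one|\leq2\big(\sqrt I+|\omega-\one|\big).$$
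Since also $\gamma\leq1$, the function $I=I_{V_0}$ satisfies the lower bound in (\ref{eqcc}). It satisfies the upper bound because $|e^{i\vartheta}-\one|\leq|\vartheta|$. Hence $(y,\nabla V_0(y))\in\mathcal C$ when $y_0\neq0$, and for all $y$ by continuity.

Along a trajectory, with $\xi_t=(y_t,\nabla V_0(y_t))$, we therefore have
$$\frac d{dt}\big(z_t-V_0(y_t)\big)=\xi_t\cdot(a_t+b_t)\geq\xi_t\cdot b_t-|\xi_t|.$$
Start from $(0,z)$ with $z>0$, and fix a strategy and a finite horizon. As in Lemma \ref{lemresponse}, the evader can play $b_t=\xi_{t-\delta}/|\xi_{t-\delta}|$, with $b_t=0$ if $t<\delta$ or $\xi_{t-\delta}=0$. The right hand side above tends to zero uniformly as $\delta\to0$. For small $\delta$ we get $z_t>V_0(y_t)\geq0$ up to the horizon. Thus $T(0,z)=+\infty$.

\medskip
\noindent3. \emph{Suppose that $f$ has an integer zero.} Let $V(y)\in[0,+\infty]$ be the supremum of the numbers $\beta$ such that the pursuer forces $\{z\leq-\beta\}$ from $(y,0)$ within some finite time. By the scaling $(y,z,t)\mapsto(\lambda y,\lambda^2z,\lambda t)$, $V$ is positively homogeneous of degree two. For fixed controls, a shift $\Delta$ of the initial value of $y$ changes $z_t$ by at most $Ct|\Delta|$. Therefore $V$ is lower semicontinuous. By a finite covering, the pursuer also forces $\{z\leq-\beta\}$ within a common finite time from all the points of any compact subset of $\{V(y)-z>\beta\}$.

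We claim that $(y,q)\in\mathcal C$ whenever $V(y)<\infty$ and $q$ belongs to the Fr\'echet subdifferential of $V$ at $y$. Otherwise $\xi=(y,q)$ satisfies $h(\xi)-|\xi|=2\kappa>0$. Let the pursuer start from $(y,0)$ and use a constant $a\in A$ with $\xi\cdot a=-h(\xi)$. For a small time $t$, uniformly in $b_\cdot$,
$$V(y_t)-z_t\geq V(y)-\int_0^t\xi\cdot(a+b_s)\,ds-o(t)\geq V(y)+\kappa t.$$
The possible values of $(y_t,z_t)$ form a compact set. So the pursuer forces $\{z\leq-V(y)-\kappa t/2\}$ within a finite time, contrary to the definition of $V(y)$.

Assume now that $V(0)=0$. By the claim and (\ref{eqca}), the subdifferentials of $V$ are bounded on bounded sets. A lower semicontinuous function on an open ball, finite at one point and with bounded subdifferentials, is Lipschitz continuous there \cite[Theorem 1.7.3]{clsw}. So $V$ is finite and locally Lipschitz, and $(y,\nabla V(y))\in\mathcal C$ almost everywhere. In $\{y_0>0\}$ the locally Lipschitz function $I_V$ is then invariant under the flows of the $L_j$, and it satisfies the bounds (\ref{eqcc}) everywhere. Take $\vartheta\in2\pi\Z^k$ with $g(\vartheta)>0$. The flows join $(1,0,\one)$ to $(1,\vartheta,\one)$, so
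$$0<\gamma(\vartheta)^3/8\leq I_V(1,\vartheta,\one)=I_V(1,0,\one)\leq0,$$
a contradiction.

Thus $V(0)>0$. Consequently there is $r>0$ such that, from all states with $|y|\leq r$, the pursuer lowers $z$ by a fixed amount within a fixed time. The same is true if $|y|\geq r$. Indeed, (\ref{eqca}) gives $h(y,0)\geq(1+\kappa_0)|y|$ for some $\kappa_0>0$, so a suitable constant control lowers $z$ by at least $\kappa_0rt-Ct^2$ in time $t$. By scaling, $T(y,z)\leq Cz^{1/2}$ for all $y$ and all $z>0$.
\end{proof}

\section{Examples}

In the first two examples $\kappa_1,\kappa_2\geq0$, and the pursuer has the Heisenberg fields in $\R^3$,
$$\sigma(x)=\left(\begin{array}{cc}1&0\\0&1\\-x_2&x_1\end{array}\right).$$
In neither of them can he cancel the evader in a neighborhood of the origin, unless $\kappa_1=\kappa_2=0$.

\begin{exa}\label{ex1}
(Vertical disturbance) Let $\T=\{0\}$ and $\tau(x)b=\tr(0,0,\kappa_1x_1b_1+\kappa_2x_2b_2)$. Condition (\ref{eqdom}) holds because $\tau(0)=0$. The bracket of the two columns of $\sigma_K$ is $\tr(0,0,2+\kappa_1K_{12}-\kappa_2K_{21})$. By Corollary \ref{corexplicit}, $T(x)\leq C|x|^{1/2}$ near the origin if and only if
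$$\kappa_1+\kappa_2<2.$$
\end{exa}

\begin{exa}\label{ex2}
(Horizontal wind) Let $\T=\{x_3\leq0\}$ and $\tau b=\tr(\kappa_1b_1,\kappa_2b_2,0)$. Then (\ref{eqdom}) holds, and the normal $\nu=\tr(0,0,1)$ is characteristic only at the origin. With $W=\mbox{diag}(\kappa_1,\kappa_2)$ we find there
$$S(\nu,K)=\left(\begin{array}{cc}0&-1\\1&0\end{array}\right)(I+WK).$$
This matrix is symmetric if and only if $\mbox{Tr}(WK)=-2$. In that case its determinant is $\kappa_1\kappa_2\det K-1$, which is negative if $\kappa_1\kappa_2<1$. If instead $\kappa_1\kappa_2\geq1$, then $\kappa_1+\kappa_2\geq2$, and we can choose
$$K=\left(\begin{array}{cc}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{array}\right),\qquad\cos\varphi=-\frac2{\kappa_1+\kappa_2},\quad\sin\varphi\geq0.$$
Then $S(\nu,K)$ is symmetric, with nonnegative trace and determinant. Hence (\ref{eqsecond}) holds at the origin if and only if
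$$\kappa_1\kappa_2<1.$$
Only the area of the ellipse of winds matters, and the wind may be arbitrarily strong in one direction. The bracket condition of Corollary \ref{corexplicit}(ii) would give only the smaller range $\kappa_1+\kappa_2<2$.
\end{exa}

\begin{exa}\label{ex3}
(Third order) In $\R^4$ let $\T=\{x_4\leq0\}$ and $g(x)=x_3+\cos x_1-1$, and consider the game
$$\dot x_1=a_1,\qquad\dot x_2=a_2,\qquad\dot x_3=b,\qquad\dot x_4=g(x)a_2.$$
The field of the evader is tangent to $\Sigma$, so (\ref{eqdom}) holds. For every constant contraction $K$, the columns $f_1,f_2$ of $\sigma_K$ satisfy $[f_1,[f_1,f_2]]=\tr(0,0,0,-\cos x_1)$. A transversal bracket of length three gives $T_K\leq Cd^{1/3}$ near the origin \cite[Theorem 3.4]{bfs}. On the other hand, $g$ is constant along the trajectories of (\ref{eqsysk}) for the variable contraction $K(x)=(\sin x_1,0)$. By Lemma \ref{lemresponse}, $T(0,0,0,\delta)=+\infty$ for all $\delta>0$. Hence (i) and (ii) of Theorem \ref{thmmain} are no longer equivalent if the exponent $1/2$ is replaced by $1/3$.
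\end{exa}

\end{document}
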